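# Gaussian approximation in total variation under cumulant conditions, and the reduction of regression with locally stationary errors to white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with dependent, non-Gaussian errors is often analysed by comparing one empirical wavelet coefficient at a time with a Gaussian variable. We determine when the Gaussian model can be used for the whole problem. The errors are locally stationary, their spectrum at frequency zero is bounded away from zero, and their absolute cumulant sums of order $k$ are at most $M^k(k!)^{1+\gamma}$. No independence, mixing or density is assumed. For sample size $T$, the first $K$ empirical wavelet coefficients, perturbed by a suitable vanishing amount of noise, are within $O(K/\sqrt T)$ of a Gaussian vector in total variation if $K\le T^a$ with $a<\min\{1/2,1/(1+2\gamma)\}$. This exponent is sharp. Next, let the trend lie in a ball of the Besov space $B^m_{p,q}$, $p\ge2$, and let the spectrum at frequency zero be known, while the error law is otherwise unknown. The worst-case Le Cam deficiency with respect to Gaussian white noise tends to zero if $m>\max\{1,1/4+3\gamma/2\}$, and to one if $m$ is below this value. Above it, minimax risks for all polynomially bounded losses agree with those in white noise, up to a factor $1+o(1)$ and a remainder smaller than any power of $T$. If the white noise level may be raised by a factor $1+o(1)$, the critical smoothness is $\max\{1,1/2+\gamma\}$.

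KEYWORDS: asymptotic equivalence, cumulants, high-dimensional central limit theorem, local stationarity, total variation, wavelets.

## 1 Introduction

Much of the theory of nonparametric curve estimation is developed for Gaussian white noise. Brown and Low (1996) justified this for data

$$X_t=\mu(t/T)+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$

with independent Gaussian errors. If $\mu$ has smoothness above $1/2$, each model can be simulated from the other with vanishing error in total variation. Estimators, tests and confidence sets then transfer between them.

In time series the errors are dependent, rarely Gaussian, and often nonstationary. Following Neumann and von Sachs (1995), von Sachs and MacGibbon (2000) treated errors that are locally stationary in the sense of Dahlhaus (1997) and satisfy a cumulant bound with growth parameter $\gamma$. They applied the large deviation lemma of Rudzkis, Saulis and Statulevičius (1978) to each empirical wavelet coefficient, and compared the risk of thresholding with its risk in an accompanying Gaussian model. Such a comparison concerns one-dimensional marginals. It does not describe procedures that use many coefficients jointly, such as the data-driven thresholds proposed in the same paper.

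The question is whether their assumptions justify the Gaussian model for all procedures and all losses. We show that the answer depends on the smoothness $m$ of the trend. For Besov balls with $p\ge2$ and a known spectrum at frequency zero, the critical values are

$$m^*=\max\Big\{1,\ \frac14+\frac{3\gamma}2\Big\},\qquad m_*=\max\Big\{1,\ \frac12+\gamma\Big\}.\tag{2}$$

Above $m^*$, one randomization turns the data into approximate white noise for every admissible error law. Below $m^*$, the worst-case total variation error of every randomization tends to one. The value $m_*$ plays the same role when the noise level may be raised by a factor $1+o(1)$.

Earlier equivalence results use more information on the errors. Grama and Nussbaum (2002) assume independent errors with a known regular density, and Grama and Neumann (2006) treat an autoregression with independent innovations. Carter (2007), Schmidt-Hieber (2014) and Butucea, Meister and Rohde (2024) allow unknown variances, fractional noise and local stationarity respectively, all for Gaussian observations. The closest result for an unknown law is that of Cai and Zhou (2009). They approximate bin medians by Gaussian variables for i.i.d. symmetric errors with a regular density and Hölder smoothness above $3/4$.

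Our main tool is a normal approximation, with relative error, for arbitrary Borel sets in growing dimension. The method of cumulants is mostly one-dimensional; see Döring, Jansen and Schubert (2022). Zaitsev (1986) bounded the multivariate Prokhorov distance when the cumulant generating function is analytic, which need not hold for $\gamma>0$. High-dimensional results for time series, such as those of Zhang and Wu (2017), concern maxima. To our knowledge, no total variation approximation with a sharp range of dimensions was available under cumulant conditions.

Section 2 contains the model, the approximation theorem and the reduction to white noise. Section 3 gives two examples of admissible errors, which yield the lower bounds of Section 4. Section 5 has further comments, and the Appendix contains the proofs of the lemmas.

## 2 Gaussian approximation for regression with locally stationary errors

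We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms. The norm $\|g\|_{BV}$ is $\sup|g|$ plus the total variation of $g$. The distance $d_{TV}$ takes values in $[0,1]$. The letter $G$ denotes a vector or sequence of independent standard normal variables, independent of everything else.

### 2.1 The error model

Fix $\gamma\ge0$, a constant $M$, and a function $v$ of bounded variation on $[0,1]$ with $\inf v>0$.

**Definition 2.1** *The class $\mathcal P_T$ consists of the laws of centred vectors $(\varepsilon_1,\dots,\varepsilon_T)$ with the following two properties.*

*(C) For all $k\ge2$,*
$$\max_{t_1}\sum_{t_2,\dots,t_k}|\operatorname{cum}(\varepsilon_{t_1},\dots,\varepsilon_{t_k})|\le M^k(k!)^{1+\gamma}.$$

*(LS) There are functions $A^o_t(\omega)$ and $A(u,\omega)=\sum_{\nu\in\mathbb Z}a_\nu(u)e^{-i\omega\nu}$, with real $a_\nu$, such that*
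$$\operatorname{cov}(\varepsilon_s,\varepsilon_t)=\frac1{2\pi}\int_{-\pi}^{\pi}A^o_s(\omega)\overline{A^o_t(\omega)}e^{i\omega(s-t)}d\omega,$$
$$\sup_{t,\omega}|A^o_t(\omega)-A(t/T,\omega)|\le \frac MT,\qquad\sum_\nu(1+|\nu|)\|a_\nu\|_{BV}\le M,\qquad A(u,0)^2=v(u).$$

These are the local stationarity model and assumptions (A2)–(A4) of von Sachs and MacGibbon (2000), with lag zero included in the sum and positivity required only at frequency zero. Thus $v(u)$ is the evolutionary spectrum $f(u,0)$. Throughout, $M$ exceeds a constant depending only on $v$, so that $\mathcal P_T$ contains the errors $v(t/T)^{1/2}G_t$ and the examples of Section 3.

To handle unbounded losses we use a strong notion of closeness, similar to that of Cai and Zhou (2009, Proposition 1). Write $U\simeq U'$ if there is $c>0$ such that, for every $N$ and all large $T$,

$$|Eh(U)-Eh(U')|\le T^{-c}Eh(U')+T^{-N}\tag{3}$$

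for all measurable $0\le h\le1$, uniformly in the trend and the error law. This relation is transitive and is preserved by a common randomization. It implies that the total variation distance tends to zero.

### 2.2 A general approximation theorem

Let $W=(w_{it})$ be a real $K\times T$ matrix, $Z=W\varepsilon$ and $\Sigma=\operatorname{cov}(Z)$. Since $Z$ may be discrete, it has to be smoothed. For $\delta_i\in(0,1)$ put

$$\widetilde Z_i=\sqrt{1-\delta_i}\,Z_i+\sqrt{\delta_i}\,G_i,$$

and define

$$\Lambda=\sum_i\frac1{\delta_i},\qquad\alpha=\max_t\sum_i\frac{|w_{it}|}{\sqrt{\delta_i}},\qquad\eta=\|\Sigma-I\|_{HS}+\Big\{\sum_t\Big(\sum_iw_{it}^2\Big)^2\Big\}^{1/2}.$$

Local stationarity is not needed for the next result.

**Theorem 2.2** *Let $\varepsilon$ be centred and satisfy (C), and let $\|W\|\le M'$. There are $c,C>0$, depending only on $\gamma,M,M'$, with the following property. If $r\ge2$, $\ell\ge\log(4\Lambda)$ and*

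$$r^{3/2}\big(\eta+\ell^{1/2+\gamma}\alpha\Lambda^\gamma\big)\le c,\tag{4}$$

*then, for all measurable $h:\mathbb R^K\to[0,1]$,*

$$|Eh(\widetilde Z)-Eh(G)|\le Cr^{3/2}\eta\,\{Eh(G)\}^{1-1/r}+Ce^{-\ell}.\tag{5}$$

The choice $r=2$ gives a total variation bound. Taking $r=\ell$ to be a multiple of $\log T$, and using $x^{1-1/\ell}\le e(x+e^{-\ell})$, we obtain

$$\widetilde Z\simeq G\quad\text{if }\ \Lambda\le T\ \text{ and }\ \eta+\alpha\Lambda^\gamma=O(T^{-c'})\ \text{ for some }c'>0.\tag{6}$$

The proof uses two lemmas. Let $H_n$, $n\in\mathbb N_0^K$, be the orthonormal Hermite polynomials. Write $|n|=\sum n_i$, and let $\|\cdot\|_r$ be the $L_r$ norm for the standard normal law. Put

$$d_i=\lceil8\ell/\delta_i\rceil,\qquad\mathcal N=\{n:n_i\le20d_i\text{ for all }i\},\qquad c_n=EH_n(Z).$$

**Lemma 2.3** *Under the assumptions of Theorem 2.2,*
$$\sum_{n\in\mathcal N,\ n\ne0}r^{|n|}c_n^2\le Cr^3\eta^2.$$

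Sums of this kind are known as low-degree likelihood ratio norms; see Kunisky, Wein and Bandeira (2019). Hsieh et al. (2026) relate them to indistinguishability after adding noise, under symmetry assumptions. Here we restrict the degree in each coordinate separately, which limits the influence of heavy marginal tails.

In one dimension, the density of $N(\sqrt{1-\delta}\,x,\delta)$ with respect to $N(0,1)$ is Mehler's kernel

$$k_\delta(x,y)=\sum_{n\ge0}(1-\delta)^{n/2}H_n(x)H_n(y).$$

Let $k^d_\delta$ be the same sum over $n\le d$.

**Lemma 2.4** *For $d\ge1$ and $0<\delta<1$ there is a polynomial $P$ of degree $20d$ such that, with an absolute constant $C$,*
$$\|k_\delta(x,\cdot)-k^d_\delta(x,\cdot)\|_1\le P(x)\quad\text{for all }x\in\mathbb R,\qquad\|P\|_2\le Cd\,\delta^{-1/2}e^{-\delta d/2}.$$

*Proof of Theorem 2.2.* The density of $\widetilde Z$ with respect to the law of $G$ is $g(y)=E\prod_ik_{\delta_i}(Z_i,y_i)$. Let

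$$g_0(y)=E\prod_ik^{d_i}_{\delta_i}(Z_i,y_i)=\sum_{n:\,n_i\le d_i}c_nH_n(y)\prod_i(1-\delta_i)^{n_i/2}.$$

The hypercontractive inequality of Nelson (1973) states that $\|\sum x_nH_n\|_r^2\le\sum(r-1)^{|n|}x_n^2$. By Lemma 2.3, therefore, $\|g_0-1\|_r\le Cr^{3/2}\eta$.

Let $P_i$ be the polynomial of Lemma 2.4 for $(d_i,\delta_i)$, and put $Q(x)=\prod_i(1+P_i(x_i))-1$. Expanding the product that defines $g_0$ around the untruncated kernels, each of which has $L_1$ norm one, gives $\|g-g_0\|_1\le EQ(Z)$. Also

$$\sum_i\|P_i\|_2\le C\ell\Lambda^{3/2}e^{-4\ell}\le Ce^{-\ell},\qquad\text{so}\qquad\|Q\|_2\le\prod_i(1+\|P_i\|_2)-1\le Ce^{-\ell}.$$

The polynomial $Q$ lies in the span of $\{H_n:n\in\mathcal N\}$. Hence, by the Cauchy–Schwarz inequality and Lemma 2.3,

$$EQ(Z)\le\|Q\|_2\Big(\sum_{n\in\mathcal N}c_n^2\Big)^{1/2}\le Ce^{-\ell}.$$

Now write $g-1=(g_0-1)+(g-g_0)$ and apply Hölder's inequality to the first term. ∎

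### 2.3 The joint law of the empirical wavelet coefficients

Local stationarity enters only through the covariance matrix. Let $I_t=((t-1)/T,t/T]$.

**Lemma 2.5**

*(i) Let $g_1,\dots,g_K$ be orthonormal in $L_2(v\,du)$, with $b^2=T^{-1}\sum_i\|g_i\|_{BV}^2\le1$. Suppose that $\sqrt T\,w_{it}$ lies between the infimum and the supremum of $g_i$ on $I_t$. Then (LS) implies $\|W\|\le C$ and $\|\Sigma-I\|_{HS}\le Cb$.*

*(ii) If $|\theta-\theta'|+\|S-I\|_{HS}=O(T^{-c})$ for some $c>0$, then $N(\theta',S)\simeq N(\theta,I)$. This includes infinite sequences with $S-I$ of finite rank.*

Take the Haar basis, or an orthonormal wavelet basis of Cohen, Daubechies and Vial (1993) with scaling functions of bounded variation. Let $\psi_1,\dots,\psi_K$, $K=2^J$, list the coarse scaling functions and the wavelets of levels below $J$. Put

$$\widehat\beta_i=T^{-1}\sum_tX_t\psi_i(t/T),\qquad\widetilde\beta=\widehat\beta+\sqrt{\delta/T}\,G,\qquad V=\Big(\int\psi_i\psi_{i'}v\Big)_{i,i'}.$$

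The accompanying Gaussian vector is $\beta^G\sim N(E\widehat\beta,(V+\delta I)/T)$.

**Theorem 2.6** *Fix $\tau>0$. Suppose that $0<\delta\le1$,*

$$K\le T^{1/2-\tau}\qquad\text{and}\qquad(K/\delta)^{1+2\gamma}\le T^{1-\tau}.\tag{7}$$

*Then, uniformly over all trends and all error laws in $\mathcal P_T$,*
$$d_{TV}(\widetilde\beta,\beta^G)=O(K/\sqrt T)\qquad\text{and}\qquad\widetilde\beta\simeq\beta^G.$$

*Proof.* After an orthogonal transformation we may take the $\psi_i$ to be the scaling functions of level $J$. Then $V$ has bounded bandwidth, and its spectrum lies in $[\inf v,\bar v]$, where $\bar v=\sup v$. The matrix $(I-V/\bar v)^n$ has bandwidth $O(n)$ and a norm that decays geometrically. The binomial series therefore shows that $V^{-1/2}$ has bounded absolute row sums.

The functions $g_i=\sum_{i'}(V^{-1/2})_{ii'}\psi_{i'}$ are orthonormal in $L_2(v\,du)$. Both $\|g_i\|_{BV}$ and $\sup_u\sum_i|g_i(u)|$ are $O(\sqrt K)$. Put $w_{it}=T^{-1/2}g_i(t/T)$ and $\delta_i=\delta/(\bar v+\delta)$. With Lemma 2.5(i) we get

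$$\eta\le CK/\sqrt T,\qquad\Lambda\le CK/\delta,\qquad\alpha\le C\{K/(T\delta)\}^{1/2}.$$

So (5), with $r=2$ and $\ell=2\log T$, and (6) both apply. Finally, $\sqrt T(\widetilde\beta-E\widehat\beta)$ is distributed as $(1+\delta/\bar v)^{1/2}V^{1/2}\widetilde Z$ plus an independent $N(0,\delta(I-V/\bar v))$ vector. Replacing $\widetilde Z$ by $G$ gives $N(0,V+\delta I)$. ∎

If $K\le T^a$ with $a<\min\{1/2,1/(1+2\gamma)\}$, then (7) allows $\delta$ to be a negative power of $T$. Computing $\widetilde\beta$ requires no knowledge of the spectrum.

### 2.4 Reduction to the white noise model

Let $\mathcal F$ be the set of continuous functions in a centred ball of $B^m_{p,q}[0,1]$ of fixed positive radius. For $\zeta\ge0$ consider

$$dY^\zeta(u)=\mu(u)\,du+\{(1+\zeta)v(u)/T\}^{1/2}dB(u),\qquad0\le u\le1,\tag{8}$$

where $B$ is a Brownian motion.

**Theorem 2.7** *Let $p\ge2$, and let $m^*$ and $m_*$ be as in (2). The following hold uniformly over $\mathcal F$ and $\mathcal P_T$, with randomizations depending only on $T,v,m,\gamma$.*

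*(i) If $m>m^*$, a randomization of $X$ gives a process $\widetilde Y\simeq Y^0$.*

*(ii) If $m>m_*$, a randomization of $X$ gives a process $\widetilde Y\simeq Y^{\zeta}$, where $\zeta=T^{-\tau}$ for some $\tau>0$.*

*(iii) If $m>1$, a randomization of $Y^0$ gives a vector $\widetilde X\simeq(\mu(t/T)+v(t/T)^{1/2}G_t)_{t\le T}$.*

*Proof.* We use a weighted version of the multiwavelets of Alpert (1993). Let $S_j$ be the space of piecewise polynomials of degree at most $m$ on the $2^j$ dyadic intervals. Choose an orthonormal basis $(\chi_i)$ of $L_2(du/v)$ as follows. Level $0$ spans $S_0$. Level $j\ge1$ spans $S_j\ominus S_{j-1}$, with $\lfloor m\rfloor+1$ functions supported in each dyadic interval of length $2^{1-j}$.

The functions $g_i=\chi_i/v$ form an orthonormal basis of $L_2(v\,du)$. By equivalence of norms on polynomials, $\|\chi_i\|_{BV}+\|g_i\|_{BV}\le C2^{j/2}$ on level $j$. Observing (8) is the same as observing the independent variables

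$$\xi_i=\sqrt T\int g_i\,dY^\zeta\sim N(\theta_i,1+\zeta),\qquad\theta_i=\sqrt T\int g_i\mu.$$

Since $\mathcal F$ is bounded in $B^m_{2,\infty}$, the $L_2$ distance from $\mu$ to $S_j$ is $O(2^{-jm})$ (DeVore and Lorentz, 1993, Chapter 12). Thus

$$\sum_{\text{levels}\ \ge j}\theta_i^2\le CT2^{-2jm}.\tag{9}$$

Let $\tau>0$ be small, and take $2^J\asymp T^{1/(2m)+\tau}$. Let $K\asymp2^J$ be the number of basis functions up to level $J$. As $m>1$, we may assume $K\le T^{1/2-\tau}$. Put $w_{it}=\sqrt T\int_{I_t}g_i$ and $\widehat\theta=WX$.

Let $\mu_T$ equal $\mu(t/T)$ on $I_t$. Since $\mu'$ is bounded in $L_2$, Bessel's inequality gives

$$\sum_{i\le K}(E\widehat\theta_i-\theta_i)^2\le CT\int(\mu_T-\mu)^2\le C/T.\tag{10}$$

Each $I_t$ meets a bounded number of supports on each level. With Lemma 2.5(i), this gives $\eta\le CK/\sqrt T$. If $\delta_i=\delta_{(j)}$ on level $j$, it also gives

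$$\Lambda\le C\sum_{j\le J}2^j/\delta_{(j)},\qquad\alpha\le C\sum_{j\le J}\{2^j/(T\delta_{(j)})\}^{1/2}.$$

Hence (6) applies provided that

$$\max_{j\le J}2^j/\delta_{(j)}=O(T^a)\quad\text{for some }a<1/(1+2\gamma).\tag{11}$$

(i) Put $e_j=\min\{2^j,T2^{-2jm}\}$ and $\delta_{(j)}=\frac12\min\{1,T^{-\tau}e_j^{-1/2}\}$. Since $m>1$, we have $2^je_j^{1/2}\le T^{3/(4m+2)}$ and $1/(2m)\le3/(4m+2)$. So (11) holds with $a=3/(4m+2)+\tau$, because $m>1/4+3\gamma/2$.

For $i\le K$ define

$$\widetilde\xi_i=\lambda_i\big(\sqrt{1-\delta_i}\,\widehat\theta_i+\sqrt{\delta_i}\,G_i\big),$$

where $\lambda_i=(1-\delta_i)^{-1/2}$ on levels with $2^j\le T^{1/(2m+1)}$, and $\lambda_i=1$ on the others. For $i>K$ put $\widetilde\xi_i=G_i$.

By (6), $\widetilde\xi$ is close in the sense of (3) to an independent Gaussian sequence. For $i\le K$ its means are $\lambda_i\sqrt{1-\delta_i}\,E\widehat\theta_i$ and its variances are $\lambda_i^2$. Smoothing thus changes only the variances on the coarse levels, and only the means on the fine levels. By (9) and (10), the squared discrepancies in means and variances from $N(\theta,I)$ sum to at most

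$$C\Big(\sum_{j\le J}\delta_{(j)}^2e_j+T2^{-2Jm}+T^{-1}\Big)=O(T^{-2\tau}\log T).$$

Lemma 2.5(ii) gives $\widetilde\xi\simeq\xi$.

(ii) Take $\zeta=T^{-\tau}$ and $\delta_i=\zeta/(1+\zeta)$. Then (11) holds with $a=1/(2m)+2\tau$, because $m>1/2+\gamma$. Put $\widetilde\xi_i=\widehat\theta_i+\sqrt\zeta\,G_i$ for $i\le K$, and $\widetilde\xi_i=\sqrt{1+\zeta}\,G_i$ for $i>K$. Conclude by (6), (9), (10) and Lemma 2.5(ii).

(iii) Let $U$ be the $T\times K$ matrix with entries $\{T/v(t/T)\}^{1/2}\int_{I_t}\chi_i$. The step function with values $\sqrt T\,U_{ti}$ is within $CT^{-1/2}\|\chi_i\|_{BV}$ of $\chi_i/\sqrt v$ in $L_2$. The functions $\chi_i/\sqrt v$ are orthonormal, so $\|U^\top U-I\|_{HS}\le CK/\sqrt T$.

Let $\Pi$ project onto the range of $U$, and form $U(\xi_i)_{i\le K}+(I-\Pi)G$. Its covariance matrix is at Hilbert–Schmidt distance $\|U^\top U-I\|_{HS}$ from the identity. By (9) and the last bound in (10), its mean is at squared distance $O(T2^{-2Jm}+T^{-1})$ from $(\mu(t/T)v(t/T)^{-1/2})_t$. Apply Lemma 2.5(ii) and multiply coordinate $t$ by $v(t/T)^{1/2}$. ∎

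**Corollary 2.8** *Let $p\ge2$ and $m>m^*$. Take any subsets $\mathcal F_T\subset\mathcal F$, and any nonnegative losses that depend on the decision and on $\mu$ and are bounded by a fixed power of $T$. Let $R_T$ be the minimax risk in (1) over $\mathcal F_T\times\mathcal P_T$, and $R^0_T$ the minimax risk over $\mathcal F_T$ based on $Y^0$, allowing randomized procedures. Then, for every $N$,*
$$R_T=(1+o(1))R^0_T+O(T^{-N}).$$

Indeed, part (i) and (3) transfer any white noise procedure to (1). Part (iii) transfers any procedure for (1) back, because $\mathcal P_T$ contains the independent Gaussian errors.

## 3 Examples: two error processes with hidden structure

Let $L\ge2$ and $K=\lfloor T/L\rfloor$. Let $u_1,\dots,u_K\in\mathbb R^T$ be unit vectors supported on consecutive blocks of length $L$, with entries bounded by $C_1/\sqrt L$. Let $\Pi$ project onto their span. For a centred vector $Z\in\mathbb R^K$ with identity covariance, put

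$$\varepsilon_t=v(t/T)^{1/2}\Big(\sum_iZ_iu_i+(I-\Pi)G\Big)_t.\tag{12}$$

These errors are uncorrelated, and (LS) holds with $A(u,\omega)=\sqrt{v(u)}$. Each $u_i$ has $\ell_1$ norm at most $\sqrt L$. By multilinearity, (C) therefore holds, with a constant depending only on $v$ and $C_1$, as soon as

$$\max_{i_1}\sum_{i_2,\dots,i_k}|\operatorname{cum}(Z_{i_1},\dots,Z_{i_k})|\le4^k(k!)^{1+\gamma}L^{1-k/2},\qquad k\ge3.\tag{13}$$

Both examples are families of laws indexed by signs $s\in\{\pm1\}^K$.

**Example 1 (skewness of unknown sign).** Let $Z_i=s_i(\Gamma_i-L)/\sqrt L$, where the $\Gamma_i$ are independent gamma variables with shape $L$ and scale one. The cumulant of order $k\ge2$ has modulus $(k-1)!\,L^{1-k/2}$, so (13) holds.

**Example 2 (a hidden code).** We combine two known devices. Linear codes give limited independence (Alon, Babai and Itai, 1986) and can hide structure from low-degree polynomials (Holmgren and Wein, 2021). Fine oscillations in a distribution are nearly invisible to low moments, as in Diakonikolas, Kane and Stewart (2017).

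Let $K\ge20$. A Hamming ball of radius $K/10$ has at most $2^{0.47K}$ points. By a union bound over $\lfloor K/2\rfloor$ random generators, there is a binary linear code $\mathcal C^\perp$ of dimension $\lfloor K/2\rfloor$ whose nonzero words have weight above $K/10$. Regard its words as subsets $S$ of $\{1,\dots,K\}$, and let

$$\mathcal C=\Big\{y\in\{\pm1\}^K:\prod_{i\in S}y_i=1\text{ for all }S\in\mathcal C^\perp\Big\}.$$

For $\omega\ge6$ put $\sigma(x)=\operatorname{sgn}\sin(\omega x)$, applied coordinatewise, with $\operatorname{sgn}0=1$. Let $Z$ have the law of $G$ given $\sigma(G)\in s\mathcal C$. Its density with respect to the law of $G$ is $\sum_{S\in\mathcal C^\perp}\prod_{i\in S}s_i\sigma(x_i)$. Hence $Ee^{z\cdot Z}=e^{z\cdot z/2}F(z)$, where

$$F(z)=\sum_{S\in\mathcal C^\perp}\prod_{i\in S}s_i\varphi(z_i),\qquad\varphi(x)=E\sigma(G_1+x)=\frac4\pi\sum_{n\ge1\text{ odd}}\frac{e^{-n^2\omega^2/2}}n\sin(n\omega x).$$

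As $\varphi(0)=0$ and nonempty words have at least three elements, $Z$ is centred with identity covariance.

For a power series put $\|\sum x_nz^n\|_*=\sum|x_n|(\omega/4)^{|n|}$. This norm is submultiplicative, and

$$\|\varphi\|_*\le\frac2\pi\sum_{n\ge1\text{ odd}}e^{-n^2\omega^2/4}\le e^{-\omega^2/4}.$$

With $D=K\omega^2$ we obtain $\|F-1\|_*\le2^{K/2}e^{-D/40}\le e^{-D/80}$, and so $\|\log F\|_*\le2e^{-D/80}$. The left side of (13) is therefore at most $2\,k!\,(4/\omega)^ke^{-D/80}$. Since $L/\omega^2\le T/D$, condition (13) follows from

$$(T/D)^{k/2}\le(k!)^\gamma e^{D/80}\quad\text{for all }k.$$

This holds for large $T$ whenever

$$(K\omega^2)^{1+2\gamma}/T\to\infty.\tag{14}$$

For $\gamma=0$ that is immediate. For $\gamma>0$, put $x=(T/D)^{1/(2\gamma)}=o(D)$ and use $(x^k/k!)^\gamma\le e^{\gamma x}$.

Both families look Gaussian when $s$ is unknown. Someone who knows $s$ can recognize them even after a small perturbation.

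**Lemma 3.1** *Let $s$ be uniform on $\{\pm1\}^K$, and let $K\to\infty$ and $\varrho\to0$. In Example 1 assume $K/L\to\infty$ and $K\le T^{3/5}$. In Example 2 assume $\omega^2\varrho\to0$.*

*(i) The marginal law of $Z$ is at total variation distance $o(1)$ from $N(0,I)$.*

*(ii) There are sets $\mathcal A_s\subset\mathbb R^K$ with $\sup_{s,\,a>0}P(aG\in\mathcal A_s)\to0$ such that*
$$P\big(|Z'-Z|^2\le\varrho K,\ Z'\notin\mathcal A_s\big)\to0$$
*for any random vectors $Z'$ that are conditionally independent of $s$ given $Z$.*

## 4 Lower bounds

### 4.1 The number of coefficients and the amount of smoothing

Neither exponent in (7) can be improved.

**Proposition 4.1** *Take the Haar basis and $v\equiv1$, and let $T$ run through powers of two. Suppose that $K\to\infty$, $K\le T$ and $\delta\to0$. If $K^2/T\to\infty$ or $(K/\delta)^{1+2\gamma}/T\to\infty$, then*
$$\sup_{\mathcal P_T}d_{TV}(\widetilde\beta,\beta^G)\to1.$$

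*Proof.* Use (12) with normalized block indicators $u_i$. Then $\sqrt T(\widetilde\beta-E\widehat\beta)$ is an orthogonal transform of $Z'=Z+\sqrt\delta\,G$. We apply Lemma 3.1(ii) with $\varrho=2\delta$.

In the first case, discard the finest levels until $K\le T^{3/5}$, and use Example 1. In the second case we may then assume $L\ge2$. Use Example 2, with $\omega\ge6$ chosen so that $\omega^2\delta\to0$ slowly enough for (14) to hold. ∎

### 4.2 The critical smoothness

It remains to exclude every other randomization, linear or not. Define the deficiency

$$\Delta_T(\zeta)=\inf\ \sup_{\mu\in\mathcal F}\ \sup_{\mathcal P_T}\ d_{TV}(\widetilde Y,Y^\zeta).$$

The infimum is over all randomizations $X\mapsto\widetilde Y$ that do not depend on $\mu$ or on the particular error law.

**Theorem 4.2** *Let $m>0$ and $1\le p,q\le\infty$.*

*(i) If $m<m^*$, then $\Delta_T(0)\to1$.*

*(ii) If $m<m_*$, then $\Delta_T(\zeta_T)\to1$ for every nonnegative sequence $\zeta_T\to0$.*

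*Both statements remain true if the errors are known to be uncorrelated with variances $v(t/T)$.*

The idea is that a randomization which preserves the signal can hardly move the data. It therefore also preserves the hidden structure of Section 3.

*Proof. Step 1: a submodel.* Fix a nonzero $C^\infty$ function $\phi$ supported in $(0,1)$, and put $\phi_i(u)=\phi(Tu/L-i+1)$, where $L\to\infty$. The quantities

$$n_i^2=\sum_t\frac{\phi_i(t/T)^2}{v(t/T)},\qquad\bar n_i^2=T\int\frac{\phi_i^2}v$$

are of order $L$. They differ by $O(1)$, because $\phi_i^2/v$ has uniformly bounded variation. Use (12) with $u_i(t)=\phi_i(t/T)/\{n_iv(t/T)^{1/2}\}$, and take $\mu_\theta=\sum_i\theta_i\phi_i/n_i$. The data then consist of $U=\theta+Z$ and an independent vector with a fixed law.

Let $s$ be uniform and, independently, let $\theta\sim N(0,(\mathcal E/K)I)$. In Step 4 we choose $\mathcal E$ and $K$ so that, for some $\tau>0$,

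$$T^\tau\le\mathcal E\le K,\qquad\mathcal E=o(L^2),\qquad\mathcal EK^{2m}=O(T^{1-\tau}).\tag{15}$$

The Besov norm of $\mu_\theta$ is at most $CK^mL^{-1/2}\max_i|\theta_i|$. Hence $\mu_\theta\in\mathcal F$ with probability tending to one.

From a continuous path $Y$ form $U'_i=T\bar n_i^{-1}\int(\phi_i/v)\,dY$. For $Y=Y^\zeta$, given $\theta$, these are independent $N(\theta_i\bar n_i/n_i,1+\zeta)$ variables. As $\mathcal E=o(L^2)$, we may replace their means by $\theta_i$ at a cost $o(1)$ in total variation.

*Step 2: an event that is likely in white noise.* Put $\lambda=\mathcal E/(K+\mathcal E)$ and

$$\Xi(y)=|\theta-\lambda y|^2-|\theta|^2=\lambda^2|y|^2-2\lambda\,\theta\cdot y.$$

For $y=\theta+\sqrt{1+\zeta}\,G$ this is a sum of $K$ independent terms, each with variance $O(\lambda^3)$. Computing its mean gives

$$\Xi(y)=-\lambda\mathcal E+\lambda^2K\{\zeta+O_P(\mathcal E^{-1/2})\}.\tag{16}$$

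Let $\varrho=3(\zeta+\mathcal E^{-1/2}\log T)$, and consider the event

$$\Omega=\big\{\Xi(U')\le-\lambda\mathcal E+\lambda^2K\varrho/3\big\}\cap\big\{U'-\theta\notin\mathcal A_s\big\}.$$

By (16) and Lemma 3.1(ii), $P(\Omega)\to1$ when $Y=Y^\zeta$.

*Step 3: the event is unlikely after any randomization.* Now let $Y=\widetilde Y$. Then $U'$ is a function of $U$ and of independent randomness. By Lemma 3.1(i), probabilities involving only $(\theta,U,U')$ may be computed, up to $o(1)$, as if $Z\sim N(0,I)$. In that case $\theta-\lambda U\sim N(0,\lambda I)$ is independent of $(U,U')$. Thus, with a standard normal variable $G_0$,

$$\Xi(U')-\Xi(U)=\lambda^2|U'-U|^2+2\lambda^{3/2}|U'-U|\,G_0\ \ge\ \tfrac12\lambda^2|U'-U|^2-2\lambda G_0^2.$$

Apply (16) with $\zeta=0$ to $\Xi(U)$, and note that $\lambda\le2\lambda^2K/\mathcal E$. It follows that, outside an event of probability $o(1)$, the first condition in $\Omega$ implies $|U'-U|^2\le\varrho K$.

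The vector $Z'=U'-\theta$ is conditionally independent of $s$ given $Z$, and $Z'-Z=U'-U$. Lemma 3.1(ii) gives $P(\Omega)\to0$. So the total variation distance, averaged over $(\theta,s)$, tends to one for any sequence of randomizations.

*Step 4: the parameters.* For small $\tau$, each of the following choices satisfies (15) and the assumptions of Lemma 3.1, and also (14) where it is needed.

- If $m<1$ and $\zeta\to0$, use Example 1 with $K\asymp T^{1/2+\tau}$ and $\mathcal E=T^\tau$.
- If $1\le m<1/4+3\gamma/2$ and $\zeta=0$, use Example 2 with $K=\mathcal E\asymp T^{(1-\tau)/(2m+1)}$ and $\omega^2=\sqrt K/\log^2T$. Here $\omega^2\varrho=3/\log T$, and (14) holds because $3(1+2\gamma)>4m+2$.
- If $1\le m<1/2+\gamma$ and $\zeta\to0$, use Example 2 with $K\asymp T^{1/(1+2\gamma)+\tau}$, $\mathcal E=T^\tau$ and $\omega=6$.

These cases cover both statements. ∎

## 5 Some further comments

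### 5.1 Scope of the results

The boundary cases $m=m^*$ and $m=m_*$ are not settled. For $p<2$, the Besov embedding gives Theorem 2.7 with $m$ replaced by $m+1/2-1/p$, but we do not claim that this is sharp. The lower bounds concern randomizations that must work for all of $\mathcal P_T$. A known error law, or further structure such as independence, may allow less smoothness.

Theorem 2.7 uses the function $v$, whereas Theorem 2.6 does not. Local MAD or SURE thresholds computed from $\widetilde\beta$ can therefore be analysed under Gaussian errors. We do not prove the optimality of SURE thresholds conjectured by von Sachs and MacGibbon (2000).

### 5.2 Conclusion

Under cumulant conditions, the accompanying Gaussian model describes the joint law of a growing number of slightly smoothed coefficients. Two effects limit its range. Third cumulants become visible when the number of coefficients reaches $\sqrt T$. Dependence of very high order can survive when $K/\delta$ reaches $T^{1/(1+2\gamma)}$. The first effect gives the value $1$ in (2), and the second gives the terms involving $\gamma$.

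## 6 Appendix

**Proof of Lemma 2.3**

We pass to an integral over a complex polydisc. This is a truncated form of the isometry of Bargmann (1961).

*Step 1: the integral.* Put $b_i=20d_i\le180\ell/\delta_i$ and $D=\sum b_i\le180\ell\Lambda$. Write $\kappa(t_1,\dots,t_k)$ for the joint cumulants of the errors. For $z\in\mathbb C^K$ and $x=W^\top z$, define the polynomial

$$\Psi(z)=\frac12z^\top(\Sigma-I)z+\sum_{k=3}^D\frac1{k!}\sum_{t_1,\dots,t_k}\kappa(t_1,\dots,t_k)\,x_{t_1}\cdots x_{t_k}.$$

As formal power series, $\sum_nc_nz^n/\sqrt{n!}=E\exp(z^\top Z-z^\top z/2)$. Hence, for $|n|\le D$, the coefficient of $z^n$ in the entire function $e^\Psi$ is $c_n/\sqrt{n!}$. No exponential moments are needed for this.

Let $\pi$ be the probability measure with density proportional to $e^{-|z|^2/r}$ on the polydisc

$$\mathbb D=\{z:|z_i|^2\le4rb_i\text{ for all }i\}.$$

Monomials are orthogonal under $\pi$. A gamma variable with shape at most $b_i+1$ exceeds $4b_i$ with probability at most $2^{b_i+1}e^{-2b_i}\le2e^{-\ell}$. For $n\in\mathcal N$ this gives

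$$\int|z^n|^2d\pi\ge r^{|n|}n!\,(1-2Ke^{-\ell})\ge\tfrac12r^{|n|}n!.$$

Consequently

$$\sum_{n\in\mathcal N,\ n\ne0}r^{|n|}c_n^2\le2\Big(\int e^{2\operatorname{Re}\Psi}d\pi-1\Big).\tag{17}$$

*Step 2: the derivatives of $\Psi$.* On $\mathbb D$ we have $\max_t|x_t|\le\alpha_0=(720r\ell)^{1/2}\alpha$. By (4), $\vartheta=M\alpha_0D^\gamma\le Cc/r$, and we may assume $\vartheta\le1/2$.

The symmetric matrix $N^{(k)}_{st}=\sum_{t_3,\dots,t_k}|\kappa(s,t,t_3,\dots,t_k)|$ has row sums at most $M^k(k!)^{1+\gamma}$, so its norm obeys the same bound. For $3\le k\le D$ we have $k!\le2D^{k-2}$. The complex Hessian therefore satisfies, on $\mathbb D$,

$$\|\Psi''\|\le\eta+\|W\|^2\sum_{k=3}^Dk^2M^k(k!)^\gamma\alpha_0^{k-2}\le\eta+C\vartheta\le\frac1{2r},\tag{18}$$

if $c$ is small enough.

For the gradient, use $|x_{t_2}\cdots x_{t_k}|\le\alpha_0^{k-3}(|x_{t_2}|^2+|x_{t_3}|^2)/2$. The $x$-gradient of the term of order $k$ is then bounded coordinatewise by $\alpha_0^{k-3}N^{(k)}(|x_t|^2)_t/(k-1)!$. Since $k!\le6D^{k-3}$,

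$$|\Psi'(z)|\le|(\Sigma-I)z|+C\sum_{k\ge3}k\vartheta^{k-3}\Big(\sum_t|x_t|^4\Big)^{1/2}.$$

Under $\pi$ the $z_i$ are independent and rotation invariant, with $\int|z_i|^2d\pi\le r$ and $\int|z_i|^4d\pi\le2r^2$. Thus $\int|x_t|^4d\pi\le2r^2(\sum_iw_{it}^2)^2$, and

$$\int|\Psi'|^2d\pi\le Cr^2\eta^2.\tag{19}$$

*Step 3: exponential integrability.* We use the link between transport inequalities and exponential moments, as in Bobkov and Götze (1999). The inequality of Talagrand (1996) holds for a Gaussian measure conditioned on a convex set (Bobkov and Ledoux, 2000). In our normalization, it says that every probability measure $\pi'\ll\pi$ admits a coupling $z'\sim\pi'$, $z\sim\pi$ with

$$E|z'-z|^2\le r\,\mathrm{KL}(\pi'\,|\,\pi).$$

Take $d\pi'\propto e^{2\operatorname{Re}\Psi}d\pi$. By Taylor's formula, (18) and $\int\Psi\,d\pi=0$,

$$\begin{aligned}\log\int e^{2\operatorname{Re}\Psi}d\pi&=2E\operatorname{Re}\Psi(z')-\mathrm{KL}(\pi'\,|\,\pi)\\&\le E\Big\{2|\Psi'(z)|\,|z'-z|-\frac{|z'-z|^2}{2r}\Big\}\le2r\int|\Psi'|^2d\pi.\end{aligned}$$

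By (19) this is at most $Cr^3\eta^2$, which is bounded by (4). Insert it into (17). ∎

**Proof of Lemma 2.4**

Let $R(x)=\|k_\delta(x,\cdot)-k^d_\delta(x,\cdot)\|_1$ and $S(x)=\sum_{n=0}^{10d}(x^2/4)^n/n!$. Since $EG_1^{4n}\le4^n(2n)!\le16^n(n!)^2$, we have $\|S\|_2\le10d+1$. It suffices to show that $R\le C\delta^{-1/2}e^{-\delta d/2}S$.

Cramér's inequality states that $|H_n(x)|\le1.09\,e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). It gives

$$R(x)\le\Big\{\sum_{n>d}(1-\delta)^nH_n(x)^2\Big\}^{1/2}\le C\delta^{-1/2}e^{-\delta d/2}e^{x^2/4}.$$

If $x^2\le20d$, Markov's inequality for a Poisson variable with mean $x^2/4$ gives $e^{x^2/4}\le2S(x)$. This proves the claim in that range.

Now let $x^2\ge20d$. The zeros of $H_n$ are symmetric and lie in $[-2\sqrt n,2\sqrt n]$, so $H_n(x)^2\le x^{2n}/n!$ for $n\le d$. Hence

$$R(x)\le1+\Big(\sum_{n\le d}x^{2n}/n!\Big)^{1/2}\le2(ex^2/d)^{d/2}.$$

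The ratio of this bound to the last term of $S(x)$ decreases in $|x|$. At $x^2=20d$, Stirling's formula bounds the ratio by

$$C\sqrt d\,\{\sqrt{20e}\,(2/e)^{10}\}^d\le C\sqrt d\,e^{-d}\le Ce^{-d/2}.\qquad∎$$

**Proof of Lemma 2.5**

(i) Put $w_{it}=0$ for $t\notin\{1,\dots,T\}$. By Parseval's identity, $\Sigma$ is the Gram matrix of the sequences $x_i\in\ell_2(\mathbb Z)$ of Fourier coefficients of $\sum_tw_{it}A^o_t(\omega)e^{i\omega t}$. We change $x_i$ in three steps, each of norm at most $CT^{-1/2}\|g_i\|_{BV}$.

First replace $A^o_t(\omega)$ by $A(t/T,\omega)$, at a cost of at most $(M/T)\sum_t|w_{it}|$. The coefficient with index $s$ becomes $\sum_\nu w_{i,s+\nu}a_\nu((s+\nu)/T)$.

Next replace this by $\sum_\nu w_{is}a_\nu(s/T)=w_{is}A(s/T,0)$. Shifting a sequence by $\nu$ changes it, in $\ell_1$ and hence in $\ell_2$, by at most $|\nu|$ times its total variation. The cost is at most $CT^{-1/2}\|g_i\|_{BV}\sum_\nu|\nu|\,\|a_\nu\|_{BV}$.

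Finally, identify a sequence $x$ isometrically with the function $\sqrt T\sum_tx_t1_{I_t}$, and replace the resulting step function by $g_i(u)A(u,0)$. The maximal errors on the intervals $I_t$ sum to at most $C\|g_i\|_{BV}$, which gives the stated cost.

The functions $g_iA(\cdot,0)$ are orthonormal in $L_2[0,1]$, and the total perturbation has Hilbert–Schmidt norm at most $Cb$. Hence $\|\Sigma-I\|_{HS}\le C(b+b^2)$. The last step also shows that the rows of $W$ are within Hilbert–Schmidt distance $Cb$ of the $g_i$. The Gram matrix of the $g_i$ in $L_2[0,1]$ has norm at most $1/\inf v$, so $\|W\|\le C$.

(ii) Under either law, the log likelihood ratio is a polynomial of degree at most two in Gaussian variables, with $L_2$ norm $O(T^{-c})$. By hypercontractivity, all its $L_r$ norms with fixed $r$ are of this order. So it exceeds $T^{-c/2}$ in modulus with probability $O(T^{-N})$ for every $N$, under both laws. This gives (3). ∎

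**Proof of Lemma 3.1**

*Example 1.* Let $f$ be the density of $(\Gamma_1-L)/\sqrt L$, and $f_0$ the standard normal density. Stirling's formula and Taylor expansion give

$$\frac{f(x)}{f_0(x)}=1+\frac{x^3-3x}{3\sqrt L}+O\Big(\frac{\log^6T}L\Big),\qquad|x|\le\log T.\tag{20}$$

Both laws give mass $O(T^{-N})$ to the complement of this range, for every $N$. The marginal density of $Z_i$ is $\{f(x)+f(-x)\}/2$. By (20), its squared Hellinger distance from $f_0$ is $O(L^{-2}\log^{12}T)$. Since $K/L^2=O(T^{-1/5})$, part (i) follows.

Put

$$\mathcal A_s=\Big\{x:-\sum_is_i\sin x_i\ge\frac K{10\sqrt L}\Big\}.$$

By Chebyshev's inequality, $P(aG\in\mathcal A_s)\le100L/K\to0$. Given $(Z,Z')$, the signs $s_i$ are independent with means $\{f(Z_i)-f(-Z_i)\}/\{f(Z_i)+f(-Z_i)\}$. By (20),

$$-\sum_is_i\sin Z'_i=-\frac1{3\sqrt L}\sum_i(Z_i^3-3Z_i)\sin Z'_i+O_P\Big(\sqrt K+\frac{K\log^6T}L\Big).$$

On the event $|Z'-Z|^2\le\varrho K$, replacing $Z'_i$ by $Z_i$ changes the sum on the right by $o_P(K)$, by the Cauchy–Schwarz inequality and (i). Now $E(G_1^3-3G_1)\sin G_1=-e^{-1/2}$. By (i) and the law of large numbers, the left side equals $\{e^{-1/2}/3+o_P(1)\}K/\sqrt L$ on this event. As $e^{-1/2}/3>1/10$, part (ii) follows.

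*Example 2.* Averaging the density over $s$ leaves only the term $S=\emptyset$, so $Z$ is exactly standard normal. Let $\mathcal A_s$ be the set of $x$ for which $\sigma(x)$ is within Hamming distance $K/10$ of $s\mathcal C$. The vector $\sigma(aG)$ is uniform, so

$$P(aG\in\mathcal A_s)\le2^{K/2+1+0.47K-K}\to0.$$

If $\sigma(Z'_i)\ne\sigma(Z_i)$, then $|\sin\omega Z_i|\le\omega|Z'_i-Z_i|$. Put $\epsilon=(\omega^2\varrho)^{1/4}\to0$. On the event $|Z'-Z|^2\le\varrho K$, at most $\epsilon^2K$ indices have $\omega|Z'_i-Z_i|>\epsilon$. The expected number of indices with $|\sin\omega Z_i|\le\epsilon$ is $O(\epsilon K)$, uniformly in $\omega\ge6$. So on this event $\sigma(Z')$ and $\sigma(Z)$ differ in $o_P(K)$ places. Since $\sigma(Z)\in s\mathcal C$, part (ii) follows. ∎
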